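# Kolmogorov Complexity and the Consistency of Minimum Complexity Estimation in Strong Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard consistency theorems for minimum complexity estimation survive any permutation of the codelengths. Chi and Geman showed, with a specially built code, that these theorems do not extend to stronger modes of convergence. We ask what Kolmogorov complexity itself achieves. For densities on the circle, penalize the likelihood by any computable, sufficiently steep function of prefix complexity. For every universal machine, and every computable translation-invariant norm strictly stronger than $L^1$, the estimator is inconsistent outside a meager set of densities. The same is true of $L^2$ regression with Gaussian noise. Yet a bounded correction repairs all of these norms at once. If a slightly superlinear penalty of this kind is multiplied by a suitable factor with values in $[1,1+\tau]$, where $\tau>0$ is arbitrary, then for every density of finite entropy the estimator converges almost surely in each such norm in which the candidates can approximate that density. We also give a version for countable families of convex lower semicontinuous functionals on a general probability space, in which no codelength is increased.**

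***Index Terms*—Consistency, Kolmogorov complexity, minimum description length, nonparametric estimation, penalized likelihood.**

## I. Introduction

In an infinite-dimensional model the likelihood has to be restrained, and description length is a natural restraint. Barron and Cover [1] proved that it yields consistent density estimates in $L^1$. Chi and Geman [2] pointed out that this is weak evidence in favor of description length, since the proof works equally well after the codelengths are shuffled. They argued that stronger convergence needs a tie between the complexity of a function and its behavior. In regression, they built one penalty that fails in $L^2$ and another that succeeds.

Neither of those penalties is a description length in any natural sense. Does true complexity supply the tie by itself? If not, how much has to be added, and must the work be redone for each norm?

We answer these questions for computable translation-invariant norms on the circle. Kolmogorov complexity alone fails, for a generic density, in every such norm that is strictly stronger than $L^1$. Neither a change of universal machine nor a steeper computable function of the complexity helps. But an arbitrarily small relative change in a slightly superlinear penalty gives a single estimator that, at any density of finite entropy, converges in every one of these norms in which convergence is possible. This second result does not survive a permutation of the complexities. It rests on a property that real descriptions have: the projection of a simple density onto a simple convex set is again simple.

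Section II reviews earlier work. Section III states the results, including a version for general codes and a consequence for rates. The proofs are in the Appendix.

Our positive results are for density estimation, and they use the tail condition of [2]. The estimators are idealized, and we make no claim about computing them.

## II. Complexity Penalties and Modes of Convergence

Let $\Gamma$ be a countable set of strictly positive densities, and let $L:\Gamma\to[0,\infty)$ satisfy $\sum_q e^{-L(q)}<\infty$. Given independent observations $X_1,\dots,X_n$ from a density $p$, the minimum complexity estimator $\hat p_n$ achieves

$$\min_{q\in\Gamma}\Big(L(q)-\sum_{i=1}^n\ln q(X_i)\Big).\tag{1}$$

The minimum is attained almost surely, because $\sum_q e^{-L(q)}\prod_i q(X_i)$ is finite. Ties may be broken by any measurable rule.

Barron and Cover [1] showed that $\int|\hat p_n-p|\to0$ almost surely if $\inf_{q\in\Gamma}D(p\|q)=0$ and $\sum_q e^{-\alpha L(q)}<\infty$ for some $\alpha<1$. They bounded the squared Hellinger error in terms of the index of resolvability

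$$R_n(p)=\inf_{q\in\Gamma}\Big(D(p\|q)+\frac{L(q)}n\Big).\tag{2}$$

Finite-sample versions are due to Barron and Li [3] and to Zhang [4], and [5] surveys later work. The hypothesis on $L$ in [1], [3], [4] concerns only its list of values.

Chi and Geman [2] studied least squares regression under the strong tail condition

$$\sum_{q\in\Gamma}e^{-\epsilon L(q)}<\infty\qquad\text{for every }\epsilon>0.\tag{3}$$

For responses with a fourth moment, they proved that (3) gives convergence in measure, but not convergence in $L^2$. They recovered $L^2$ convergence by multiplying the penalty of a function $f$ by a factor that grows at least exponentially in $Ef^2(X)$. They also noted the corresponding failure of Kullback–Leibler convergence for densities.

Convergence in strong norms has since been obtained from priors and procedures adapted to the norm. Examples are Giné and Nickl [6] for $L^r$, and Hoffmann, Rousseau and Schmidt-Hieber [7] and Maillard [8] for the uniform norm. The closest precedent for our positive results is Donoho's theorem [9] that a soft-thresholded estimate is at least as smooth as the truth in a whole scale of norms. That theorem relies on an unconditional basis common to the scale, whereas we use only convexity. On the negative side, Poland and Hutter [10] exhibit slow convergence for a specially chosen universal machine, and Lattimore and Hutter [11] show that universal mixtures can fail on individual random sequences. The failure below occurs for every machine and with probability one.

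## III. How Much of a Tie Is Needed?

Regard $[0,1)$ as a circle with Lebesgue measure. Let $\Gamma_{\mathbb T}$ be the set of strictly positive trigonometric polynomials with rational coefficients and integral one. Let $K$ be prefix Kolmogorov complexity, in bits, with respect to any optimal universal machine. The complexity of a polynomial is that of its list of coefficients.

An *invariant norm* is a translation-invariant norm on the real trigonometric polynomials with $\|f\|\ge\|f\|_1$. It is *computable* if an algorithm finds $\|f\|$ to any prescribed accuracy when $f$ has rational coefficients. Let $W_k$ be the Fejér kernel of degree $k$, put $\sigma_kf=W_k*f$, and extend the norm to $L^1$ by

$$\|f\|=\sup_k\|\sigma_kf\|\in[0,\infty].\tag{4}$$

A density $p$ is *approximable* in the norm if $\inf_{q\in\Gamma_{\mathbb T}}\|p-q\|=0$. No estimator with values in $\Gamma_{\mathbb T}$ can converge to any other density.

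The $L^r$ norms and the Sobolev norms $H^s$, with rational $r\ge1$ and $s\ge0$, are computable invariant norms, and every density in these spaces is approximable. The uniform and $C^m$ norms are further examples. Their approximable densities are the continuous ones and the $C^m$ ones, respectively.

The first theorem says that Kolmogorov complexity alone does not go beyond $L^1$.

*Theorem 1:* Let $F:\mathbb N\to[0,\infty)$ be computable and nondecreasing, with

$$\liminf_{k\to\infty}\,(F(k+1)-F(k))>\ln2,\tag{5}$$

and suppose that $L-F(K)$ is bounded on $\Gamma$. Consider any one of the following problems.

a) $\Gamma=\Gamma_{\mathbb T}$, convergence is in a computable invariant norm not equivalent to the $L^1$ norm, and $\Theta$ is the space of densities approximable in that norm.

b) $\Gamma=\Gamma_{\mathbb T}$, and $\Theta$ is the space of $C^\infty$ densities, with uniform convergence of each derivative.

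c) $X$ is uniform on $[0,1)$ and $Y=h(X)+\xi$, where $\xi$ is independent $N(0,v)$ noise with rational $v>0$. Here $h\in\Theta=L^2$, the set $\Gamma$ consists of the step functions with dyadic breakpoints and rational values, and the estimator minimizes $L(f)+(2v)^{-1}\sum_i(Y_i-f(X_i))^2$.

Then, for every truth outside a meager subset of $\Theta$, the estimator converges to the truth with probability zero, and it does not converge to the truth in probability.

Each $\Theta$ is a complete metric space, so the failures are dense. Condition (5) allows any fixed weight greater than one on the description length. It also allows penalties that satisfy (3), such as $F(k)=k\ln\ln(k+3)$ or $F(k)=2^k$. Thus c) covers the estimator of [2].

The counterexample in [2] gives a spiked function a shorter code than the original. That device is not available here. Adding or removing a computable spike changes $K$ by a bounded amount, and the machine decides the sign. We show instead that no machine can favor enough different repairs of the same function.

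To correct the penalty, let $C_0(q)=\int q\ln q$. We say that $p$ has *finite entropy* if $C_0(p)<\infty$. Given further functionals $C_1,C_2,\dots$ with values in $[0,\infty]$, put

$$\Psi(q)=\sum_{j\ge0}2^{-j-1}\frac{C_j(q)}{1+C_j(q)},\tag{6}$$

where $\infty/(1+\infty)=1$. Then $0\le\Psi\le1$.

*Theorem 2:* Let $\Gamma=\Gamma_{\mathbb T}$. Let $C_1,C_2,\dots$ list the countably many functionals $q\mapsto\|q-f\|$, where $\|\cdot\|$ is a computable invariant norm and $f\in\Gamma\cup\{0\}$. Let $F\ge0$ be nondecreasing, with $F(k)/k\to\infty$ and $F(k+1)/F(k)\to1$. Fix $\tau>0$ and put

$$L(q)=(1+\tau\Psi(q))\,F(K(q)).$$

If $p$ has finite entropy, then with probability one the following hold for all computable invariant norms simultaneously:

a) $\|\hat p_n\|\to\|p\|$, whether or not $\|p\|$ is finite;

b) $\|\hat p_n-p\|\to0$ if $p$ is approximable in the norm.

The estimator is not told which spaces contain $p$, and no spare smoothness is needed. It converges in $L^2$ if $p\in L^2$, uniformly if $p$ is continuous, and together with its first $m$ derivatives if $p\in C^m$.

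The function $F(k)=k\ln\ln(k+3)$ meets the conditions of both theorems. In each of the norms just mentioned, then, $\tau=0$ fails generically and every $\tau>0$ succeeds everywhere. The assignment of complexities also matters: Theorem 2 becomes false after a suitable permutation of the values of $K$, as we show at the end of the Appendix.

Because the estimator inherits the smoothness of the truth, Hellinger rates carry over to stronger norms. This bears on the question about rates raised in [2].

*Corollary:* In Theorem 2, suppose that $p\in H^s$ for a rational $s>1/2$. Then for $0\le r\le s$,

$$\|\hat p_n-p\|_{H^r}=O_P\big((R_n(p)+1/n)^{(s-r)/(2s)}\big).$$

If also $\min p>0$ and $F(k)=k\ln\ln(k+3)$, the error is $O_P\big(n^{-(s-r)/(2s+1)}\sqrt{\ln\ln n}\big)$.

These are the classical minimax exponents, although our constants may depend on $p$.

The mechanism behind Theorem 2 needs neither the circle nor computability. Take densities with respect to any probability measure. Suppose that $\Gamma$ is closed under convex combinations with rational weights, and that each of its members is bounded away from $0$ and $\infty$. Let $C_1,C_2,\dots$ be any convex, $L^1$-lower semicontinuous functionals from the densities to $[0,\infty]$. Call $p$ *attainable* if it has finite entropy and some sequence $q_k\in\Gamma$ satisfies $q_k\to p$ in $L^1$ and $C_j(q_k)\to C_j(p)$ for all $j\ge0$.

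*Theorem 3:* In this setting, for every $L_0$ satisfying (3) there is an $L\le L_0$, also satisfying (3), such that for every attainable $p$, with probability one,

$$\hat p_n\to p\ \text{ in }L^1\qquad\text{and}\qquad C_j(\hat p_n)\to C_j(p)\ \text{ for all }j.$$

So the estimator achieves this convergence whenever any sequence of candidates does, even one chosen with knowledge of $p$. Since $L\le L_0$, the resolvability (2) does not increase.

For example, let $C_j$ be zero on a closed convex set and infinite off it. For attainable $p$, the estimator then eventually belongs to the set if and only if $p$ does. Or let $C_j(q)=\int(q-1-\ln q)$. If $p$ is attainable and bounded and $\ln p$ is integrable, Scheffé's lemma gives $\ln\hat p_n\to\ln p$ in $L^1$, and hence $D(p\|\hat p_n)\to0$.

## Appendix

Write $d(f,g)=\int|f-g|$ and $A(f,g)=\int\sqrt{fg}$, and let $f^n$ denote the $n$-fold product density. We use the standard bounds $A^2\le1-d^2/4$ and $d(f^n,g^n)\le n\,d(f,g)$.

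We need four facts about $K$ [12]:

- $\sum_x2^{-K(x)}\le1$.
- $K(t)=O(\log t)$ for integers $t\ge2$.
- $K(\varphi(x))\le K(x)+c_\varphi$ for every computable map $\varphi$.
- If $\nu\ge0$ is summable and lower semicomputable, then $\nu(t)\le c\,2^{-K(t)}$ for some $c$. This is the coding theorem.

For an invariant norm, a trigonometric polynomial $u$, and $f\in L^1$, the convolution $u*f$ is an integral of translates of $u$. Hence $\|u*f\|\le\|u\|\,\|f\|_1$. In particular $\|\sigma_ku\|\le\|u\|$, and

$$\|\sigma_kf\|\le\|W_k\|\,\|f\|_1.\tag{7}$$

Since $\sigma_ku\to u$ in a finite-dimensional space, (4) agrees with the given norm on polynomials. The extension is convex and dominates $\|\cdot\|_1$. By (7) it is $L^1$-lower semicontinuous, and it follows that the approximable densities form a complete metric space.

We take the negative result first. In each case of Theorem 1, regard $\Theta$ as a space of densities with a complete metric $\rho$. In case c), this means identifying $f$ with the joint density of $(X,f(X)+\xi)$. The set $\Gamma$ is computably enumerable and dense in $\Theta$, the distance $d$ is computable on $\Gamma$, and $\rho$-convergence implies $d$-convergence. We need one further property.

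**(S)** There are a computable function $\gamma$ from the positive rationals to themselves, with $\gamma(a)\le a$, and an algorithm that does the following. Given $q\in\Gamma$ and rationals $a,\eta>0$, it returns $q'\in\Gamma$ and a rational $\kappa\in(0,\eta]$ such that $d(q',q)\le\eta$, $\rho(q',q)\le a$, and

$$f\in\Gamma,\quad d(f,q')\le\kappa\quad\Longrightarrow\quad\rho(f,q)\ge\gamma(a).$$

In case a), $\sup_m\|W_m\|=\infty$, since otherwise (4) and (7) would make the norm equivalent to $\|\cdot\|_1$. A search therefore finds integers $m,k$ and a rational $0<s\le\min(\eta,1)/2$ such that $u=s(W_m-q)$ satisfies $\|u\|<a$ and $\|\sigma_ku\|>a/2$. Return $q'=q+u$ and a rational $\kappa\le\min(\eta,a/(4\|W_k\|))$. If $d(f,q')\le\kappa$, then by (7)

$$\|f-q\|\ge\|\sigma_k(f-q)\|\ge\|\sigma_ku\|-\|W_k\|\kappa\ge a/4.$$

In case b), put $\|f\|_{(m)}=\max_{0\le l\le m}\|f^{(l)}\|_\infty$ and $\rho(f,g)=\sup_{m\ge0}\min(2^{-m},\|f-g\|_{(m)})$. Take the least $m\ge0$ with $2^{-m}\le a$ and apply the preceding construction to $\|\cdot\|_{(m)}$. This gives (S) with $\gamma(a)=\min(2^{-m},a/4)$.

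In case c), $d(f,g)=\int_0^1\beta(|f-g|)$, where $\beta(u)\le2$ is the $L^1$ distance between $N(0,v)$ and $N(u,v)$. Choose $m\ge0$ with $2\cdot4^{-m}\le\eta$ and $2^ma\ge1$. Return $q'=q+2^ma\,1_{[0,4^{-m})}$ and a rational $\kappa\le\min(\eta,4^{-m}\beta(1/2)/2)$. If $d(f,q')\le\kappa$, then $|f-q'|\le1/2$ on at least half of $[0,4^{-m})$. There $|f-q|\ge2^{m-1}a$, so $\|f-q\|_2\ge a/4$.

The idea of the proof is to build a ladder of perturbations, each larger in $\rho$ than the one before and much harder to detect. The top of the ladder has a short description. At a suitable sample size it also explains the data from any given rung, so the estimate from those data has a short description too. Consistency would require many different such estimates, and a packing argument shows that there are only boundedly many.

Set $a_1=1$, $\gamma_j=\gamma(a_j)$ and $a_{j+1}=\gamma_j/8$. Then $\gamma_j$ decreases and $\sum_{i>j}a_i<\gamma_j/2$. Let $q_1,q_2,\dots$ be a computable list in which each member of $\Gamma$ occurs infinitely often. Put $r_1=1$.

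Given $r_t$, construct the $t$th ladder as follows, with its dependence on $t$ suppressed. Start from $g_{t+1}=q_t$ and $\eta_t=r_t/4$. For $j=t,t-1,\dots,1$:

1. Apply (S) to $(g_{j+1},a_j,\eta_j)$ to obtain $(g_j,\kappa_j)$.
2. Compute an integer $n_j\ge t$ with $n_j\kappa_j^2\ge t(F(t)+1)$.
3. Put $\eta_{j-1}=\min\{\kappa_j/8,\ 1/(2tn_j)\}$.

Finally put

$$\delta_t=\min_{j\le t}\,\min\{\kappa_j/2,\ 2^{-t}/n_j\},\qquad r_{t+1}=\delta_t/5,$$

and let $B_t=\{f\in\Gamma:d(f,q_t)<r_t\}$. The ladder and the numbers $r_t,\delta_t$ are computable from $t$. Since $\eta_{j-1}\le\eta_j/8$,

$$d(g_j,q_t)\le r_t/2,\qquad d(g_1,g_j)\le\min\{\kappa_j/4,\ 1/(tn_j)\}.\tag{8}$$

Call a set $\delta$-separated if all of its pairwise $d$-distances exceed $\delta$.

*Lemma 1:* Let $N_t(k)$ be the largest size of a $\delta_t$-separated subset of $\{f\in B_t:K(f)\le k\}$. There is a constant $c_1$ such that, for all $t$ and $k$,

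$$N_t(k)\le1+c_12^{k-K(t)}.$$

*Proof:* Fix $k$. Let $S_k=\{f\in\Gamma:K(f)\le k\}$, and let $M(\delta)$ be the largest size of a $\delta$-separated subset of this finite set.

A $5r_t$-separated set has at most one point within $2r_t$ of $q_t$. Its other points are farther than $r_t\ge\delta_t$ from every point of $B_t$. Remove that one point and add $N_t(k)$ separated points of $B_t\cap S_k$. Since also $M(\delta_t)\ge M(5r_t)$, we obtain

$$M(5r_{t+1})=M(\delta_t)\ge M(5r_t)+(N_t(k)-1)^+.$$

Summing over $t$ gives $\sum_t(N_t(k)-1)^+\le|S_k|$. Therefore $\nu(t)=\sum_k2^{-k}(N_t(k)-1)^+$ satisfies

$$\sum_t\nu(t)\le\sum_k2^{-k}|S_k|=2\sum_{f\in\Gamma}2^{-K(f)}\le2.$$

The relation $K(f)\le k$ and strict inequalities for $d$ are computably enumerable, so $\nu$ is lower semicomputable. The coding theorem gives $\nu(t)\le c_12^{-K(t)}$, which implies the claim. □

*Lemma 2:* For each $\theta>0$ there is an integer $b$ such that the following holds for all large $t$ and all $j\le t$. If $n=n_j$ observations are drawn from $g_j$, then with probability greater than $1-\theta$,

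$$\hat p_n\in B_t,\qquad d(\hat p_n,g_j)\le\kappa_j/2,\qquad K(\hat p_n)\le K(t)+b.\tag{9}$$

*Proof:* By (8), drawing the sample from $g=g_1$ instead changes probabilities by at most $1/t$, so we do this. For a constant $c_0$ we have $K(g)\le k_0:=K(t)+c_0$. Also $k_0\to\infty$, and $k_0\le t$ for large $t$. By (5), there is $\lambda\in(1,2]$ with $F(k+1)-F(k)\ge\lambda\ln2$ for large $k$. Below, $c$ denotes constants that do not depend on $t$, $j$ or $k$.

Let $E_f$ be the event $e^{-L(f)}f^n\ge e^{-L(g)}g^n$. It occurs whenever $\hat p_n=f$.

We first exclude distant candidates. Put $\alpha=1/\lambda$, so that $\sum_fe^{-\alpha L(f)}<\infty$. Hölder's inequality gives

$$\int f^\alpha g^{1-\alpha}\le A(f,g)^{2(1-\alpha)}\le e^{-(1-\alpha)d(f,g)^2/4}.$$

By Markov's inequality and the choice of $n_j$,

$$\sum_{f:\,d(f,g)>\kappa_j/4}P(E_f)\le c\exp\Big(F(t)-\frac{1-\alpha}{64}\,t\,(F(t)+1)\Big).$$

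This tends to zero. Outside these events, (8) and $\kappa_j\le r_t/4$ give the first two assertions of (9).

We next exclude complex candidates. For $k>k_0$, let $T_k=\{f\in B_t:K(f)=k\}$, which has at most $2^k$ members. Choose a maximal $\delta_t$-separated subset $T_k'$ of $T_k$. For each $f\in T_k$, choose $f'\in T_k'$ with $d(f,f')\le\delta_t$. Then

$$\int\max_{f\in T_k}f^n\le|T_k'|+\sum_{f\in T_k}d(f^n,(f')^n)\le N_t(k)+2^{k-t}\le c\,2^{k-k_0},$$

by Lemma 1. On $\bigcup_{f\in T_k}E_f$ we have $g^n\le c\,2^{-\lambda(k-k_0)}\max_{f\in T_k}f^n$. This union therefore has probability at most $c\,2^{-(\lambda-1)(k-k_0)}$. For a large enough $b\ge c_0$, the sum over $k>K(t)+b$ is less than $\theta/2$. □

*Proof of Theorem 1:* Fix $\theta\in(0,1)$ and define

$$Q(\epsilon,m)=\{p\in\Theta:\ P_p(\rho(\hat p_n,p)\le\epsilon)\ge\theta\ \text{ for all }n\ge m\}.$$

This set is closed, because

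$$P_p(\rho(\hat p_n,p)>\epsilon)=\sum_{f\in\Gamma}P_p(\hat p_n=f)\,1\{\rho(f,p)>\epsilon\}$$

is lower semicontinuous in $p$. The Borel set $G_\theta=\bigcap_l\bigcup_mQ(1/l,m)$ contains every $p$ at which the estimator converges in probability, or converges with probability greater than $\theta$. It is enough to show that each $G_\theta$ is meager.

Suppose not. Then $G_\theta$ is residual in some nonempty open set $O_0$. By Baire's theorem, for each $\epsilon>0$, every nonempty open subset of $O_0$ contains a ball that lies in some $Q(\epsilon,m)$.

Take $b$ from Lemma 2 and an integer $N>1+c_12^b$. Put $j_0=1$. For $i=1,\dots,N$, choose an integer $m_i$ and an open $\rho$-ball $O_i$, of radius $s_i$, such that the concentric ball of radius $2s_i$ lies in

$$O_{i-1}\cap Q(\gamma_{j_{i-1}}/2,\ m_i).$$

Then choose $j_i>j_{i-1}$ with $\sum_{j\ge j_i}a_j<s_i$.

Now take $t\ge\max(j_N,m_1,\dots,m_N)$, large enough for Lemma 2, with $q_t\in O_N$. Consider the $t$th ladder. Since $q_t\in O_i$ and $\rho(g_{j_i},q_t)<s_i$, the rung $g_{j_i}$ lies in $Q(\gamma_{j_{i-1}}/2,m_i)$. Draw $n=n_{j_i}$ observations from it. The event $\rho(\hat p_n,g_{j_i})\le\gamma_{j_{i-1}}/2$ has probability at least $\theta$, so it meets the event (9). Hence there is $w_i\in B_t$ with

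$$K(w_i)\le K(t)+b,\qquad d(w_i,g_{j_i})\le\kappa_{j_i}/2,\qquad\rho(w_i,g_{j_i})\le\gamma_{j_{i-1}}/2.$$

Let $i<l\le N$, and write $j=j_i$. Then

$$\rho(w_l,g_{j+1})\le\rho(w_l,g_{j_l})+\rho(g_{j_l},g_{j+1})\le\gamma_j/2+\sum_{j'>j}a_{j'}<\gamma_j.$$

Property (S), at the step from $g_{j+1}$ to $g_j$, forces $d(w_l,g_j)>\kappa_j$. Thus $d(w_l,w_i)>\kappa_j/2\ge\delta_t$. It follows that $N_t(K(t)+b)\ge N$, contrary to Lemma 1. □

Theorems 2 and 3 rest on three further lemmas. We state them in the setting of Theorem 3, which includes that of Theorem 2. The first is the known Hellinger bound [1], [3], [4].

*Lemma 3:* Let $Z=\sum_fe^{-L(f)/2}<\infty$. Suppose that $p$ has finite entropy and lies in the $L^1$-closure of $\Gamma$. Then $d(\hat p_n,p)\to0$ almost surely, and

$$E[-2\ln A(\hat p_n,p)]\le R_n(p)+\frac{2\ln Z}n.$$

*Proof:* The variable

$$V_n=\sum_fe^{-L(f)/2}A(f,p)^{-n}\prod_{i\le n}\sqrt{f(X_i)/p(X_i)}$$

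has mean $Z$. Keep only the term $f=\hat p_n$ and use (1). For every $q\in\Gamma$,

$$-2n\ln A(\hat p_n,p)\le2\ln V_n+L(q)+\sum_{i\le n}\ln\frac{p(X_i)}{q(X_i)}.$$

Jensen's inequality gives the bound on the mean. By the Borel–Cantelli lemma, $V_n\le n^2$ eventually. So, almost surely, $\limsup_n(-2\ln A(\hat p_n,p))\le\inf_qD(p\|q)$.

To see that this infimum is zero, take $q_k\in\Gamma$ with $q_k\to p$ almost everywhere, a fixed $u\in\Gamma$, and a rational $s\in(0,1)$. The function $p\ln(p/(su))$ is integrable, so Fatou's lemma gives $\limsup_kD(p\|(1-s)q_k+su)\le-\ln(1-s)$. Let $s\to0$. □

The next lemma adapts the construction by Le Cam [13] and Birgé [14] of tests between convex sets. It is also akin to the reverse information projection in [3]. We need the projection to lie in $\Gamma$.

*Lemma 4:* Let $\mathcal C\subset\Gamma$ be nonempty and closed under rational convex combinations, with $\sup_{\mathcal C}C_0<\infty$. Let $\overline{\mathcal C}$ be its $L^1$-closure. For each $g\in\Gamma\setminus\overline{\mathcal C}$ there is $g'\in\mathcal C$ with

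$$\sup_{q\in\overline{\mathcal C}}\int q\sqrt{g/g'}<1.$$

*Proof:* The set $\overline{\mathcal C}$ is closed and convex. The entropy bound makes it uniformly integrable, and hence weakly compact. The function $A(g,\cdot)$ is concave and $L^1$-continuous, so it is weakly upper semicontinuous. It therefore attains its maximum $A^*<1$ at some $q^*\in\overline{\mathcal C}$.

For $q\in\overline{\mathcal C}$ and $0<s\le1$, the quotient

$$s^{-1}\Big(\sqrt{g((1-s)q^*+sq)}-\sqrt{gq^*}\Big)$$

is integrable and has nonpositive integral. By concavity it increases as $s\downarrow0$, so monotone convergence applies. Taking $q$ to be a fixed $u\in\mathcal C$ shows that $q^*>0$ almost everywhere. For general $q$ the limit is $\frac12(q-q^*)\sqrt{g/q^*}$, and so

$$\int q\sqrt{g/q^*}\le A^*\qquad\text{for all }q\in\overline{\mathcal C}.\tag{10}$$

Choose a rational $s\in(0,1)$ with $A^*<\sqrt{1-s}$. Take $q_k\in\mathcal C$ with $q_k\to q^*$, and put $g_k=(1-s)q_k+su\in\mathcal C$. The functions $\sqrt{g/g_k}$ are uniformly bounded. They converge in measure to a limit no larger than $(1-s)^{-1/2}\sqrt{g/q^*}$. By uniform integrability, their integrals against $q$ converge uniformly over $q\in\overline{\mathcal C}$. In view of (10), $g'=g_k$ works for large $k$. □

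The third lemma is the main step. The projection of a candidate fits the data almost as well as the candidate and is almost as simple. The factor $1+\tau\Psi$ then decides between the two.

*Lemma 5:* Let $L_1$ satisfy (3), let $L=(1+\tau\Psi)L_1$ with $\tau>0$, and let $p$ be attainable. Suppose that for every $\epsilon>0$, and every finite set $J\ni0$ of indices with $C_j(p)<\infty$, there are a map $\Pi:\Gamma\to\Gamma$ and a constant $c$ such that, for all $g\in\Gamma$,

a) $C_j(\Pi g)\le C_j(p)+\epsilon$ for $j\in J$;

b) $\int p\sqrt{g/\Pi g}\le1$;

c) $L_1(\Pi g)\le(1+\epsilon)L_1(g)+c$.

Then, almost surely, $\hat p_n\to p$ in $L^1$ and $C_j(\hat p_n)\to C_j(p)$ for all $j$.

*Proof:* Lemma 3 gives the $L^1$ convergence. Fix $\epsilon>0$, choose $m\ge1$ with $2^{-m}\le\epsilon$, and take $J=\{j<m:C_j(p)<\infty\}$. A term of (6) with $C_j(p)=\infty$ already has its largest possible value at $p$. So a) implies

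$$\Psi(\Pi g)\le\Psi(p)+2\epsilon\qquad\text{for all }g\in\Gamma.$$

By b) and (3),

$$\sum_ge^{-\epsilon L_1(g)/2}\prod_{i\le n}\sqrt{g(X_i)/\Pi g(X_i)}$$

is a nonnegative supermartingale with finite initial value. It is therefore almost surely bounded. Thus there is a finite random variable $U$ such that

$$\sum_{i\le n}\ln\frac{g(X_i)}{\Pi g(X_i)}\le\epsilon L_1(g)+U\qquad\text{for all }g\text{ and }n.$$

Compare $\hat p_n$ with $\Pi\hat p_n$ in (1), and write $\ell_n=L_1(\hat p_n)$. Using c), we get

$$(1+\tau\Psi(\hat p_n))\,\ell_n\le(1+\tau\Psi(p)+2\tau\epsilon)\big((1+\epsilon)\ell_n+c\big)+\epsilon\ell_n+U.\tag{11}$$

The sublevel sets of $L_1$ are finite and $\hat p_n\to p$. Hence $\ell_n\to\infty$ along any subsequence on which $\hat p_n\ne p$. On such a subsequence, divide (11) by $\ell_n$. Let $n\to\infty$, and then let $\epsilon\to0$ along a sequence. This proves

$$\limsup_n\Psi(\hat p_n)\le\Psi(p)\quad\text{almost surely}.$$

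By lower semicontinuity, each term of the series for $\Psi(\hat p_n)$ has lower limit at least the corresponding term for $\Psi(p)$. By Fatou's lemma, the same holds for the sum of all the other terms. Each term must therefore converge to its value at $p$. □

*Proof of Theorem 3:* We extend the code so that it can also describe projections. Let $\mathcal C_1,\mathcal C_2,\dots$ list the nonempty sets of the form

$$\{q\in\Gamma:C_j(q)\le t_j\text{ for }j\in J\},$$

where $J\ni0$ is finite and the $t_j$ are rational. Lower semicontinuity gives $\Gamma\cap\overline{\mathcal C_i}=\mathcal C_i$. Put $\Pi_ig=g$ if $g\in\mathcal C_i$. Otherwise let $\Pi_ig$ be a density $g'$ supplied by Lemma 4. Define

$$L_1(f)=\frac12\inf\Big\{L_0(g)+\sum_{k=1}^mk\,i_k:\ m\ge0,\ f=\Pi_{i_m}\cdots\Pi_{i_1}g\Big\}.$$

Call the expression in braces the cost of the representation $(g,i_1,\dots,i_m)$. The sum of $e^{-\epsilon\cdot\text{cost}}$ over all representations is

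$$\sum_ge^{-\epsilon L_0(g)}\sum_{m\ge0}\prod_{k=1}^m\frac1{e^{\epsilon k}-1}<\infty.$$

So the infimum is attained and $L_1$ satisfies (3). An optimal representation of $f$ has $m\le2\sqrt{L_1(f)}$. Appending one more projection gives

$$L_1(\Pi_if)\le L_1(f)+i\big(1+\sqrt{L_1(f)}\big).$$

Thus each $\Pi_i$ satisfies condition c) of Lemma 5, for every $\epsilon$.

Put $L=(1+\Psi)L_1$, so that $L_1\le L\le L_0$. Given an attainable $p$, together with $\epsilon$ and $J$, choose rationals $t_j\in(C_j(p),C_j(p)+\epsilon)$. By attainability, the corresponding set is some $\mathcal C_i$, and $p\in\overline{\mathcal C_i}$. Hence $\Pi_i$ satisfies a) and b) as well, and Lemma 5 applies. □

*Proof of Theorem 2:* Here the code needs no extension, because the projections can be computed.

We first check that $p$ is attainable. Jensen's inequality gives $C_0(\sigma_kp)\le C_0(p)$. For $f\in\Gamma\cup\{0\}$,

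$$\|\sigma_kp-f\|\le\|p-f\|+\|\sigma_kf-f\|=\|p-f\|+o(1).$$

Since $\sigma_kp\to p$ in $L^1$, lower semicontinuity gives $C_j(\sigma_kp)\to C_j(p)$ for all $j$. Let $\Delta_k$ be the compact set of densities that are trigonometric polynomials of degree at most $k$. It contains $\sigma_kp$, each $C_j$ is continuous on it, and $\Gamma\cap\Delta_k$ is dense in it. A diagonal choice shows that $p$ is attainable.

The penalty $L_1=F(K)$ satisfies (3), because $F(k)/k\to\infty$. Given $\epsilon$ and $J$ as in Lemma 5, fix rationals $C_j(p)<s_j<t_j<C_j(p)+\epsilon$ for $j\in J$. Put

$$\mathcal C=\{q\in\Gamma:C_j(q)<s_j,\ j\in J\},\qquad\mathcal D_k=\{q\in\Delta_k:C_j(q)\le s_j,\ j\in J\}.$$

The set $\mathcal C$ is nonempty, and there is a $k_0$ such that $\sigma_kp\in\mathcal D_k$ for all $k\ge k_0$. Moreover $\mathcal D_k\subset\overline{\mathcal C}$. Indeed, mixing a member of $\mathcal D_k$ with a little of a member of $\mathcal C$ makes all the inequalities strict, and the coefficients can then be made rational.

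Given $g\in\Gamma$, search for $g'\in\Gamma$ with $C_j(g')<t_j$ for all $j\in J$, such that either $g'=g$, or the function $\psi=\sqrt{g/g'}$ satisfies

$$\max_{q\in\mathcal D_k}\int q\psi+\|\psi-\sigma_k\psi\|_\infty<1\quad\text{for some }k\ge k_0.\tag{12}$$

When (12) holds, this can be confirmed in finite time. For fixed $k$, it says that

$$\max\Big\{-\min_xq(x),\ \ \max_{j\in J}(C_j(q)-s_j),\ \ 1-\|\psi-\sigma_k\psi\|_\infty-\int q\psi\Big\}>0$$

for every polynomial $q$ of degree at most $k$ with constant term one and other coefficients in $[-2,2]$. (Evaluate $C_0$ at the positive part of $q$.) The left side is a computable continuous function on a cube, so its minimum is computable.

The search always ends. If $g\in\overline{\mathcal C}$, then $C_j(g)\le s_j<t_j$, so $g'=g$ qualifies. Otherwise take $g'$ from Lemma 4. Since $\psi$ is continuous, Fejér's theorem gives (12) for large $k$.

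Let $\Pi g$ be the first $g'$ found. Condition a) of Lemma 5 holds by construction. Condition b) is trivial if $g'=g$. Otherwise it follows from (12), since

$$\int p\psi\le\int(\sigma_kp)\,\psi+\|\psi-\sigma_k\psi\|_\infty<1.$$

The search depends on $p$ only through finitely many data: $k_0$, the rationals $s_j,t_j$, and programs for the functionals indexed by $J$. So $\Pi$ is computable, even if $p$ is not, and $K(\Pi g)\le K(g)+c_\Pi$. Since $F$ is nondecreasing and $F(k+c_\Pi)/F(k)\to1$, condition c) follows.

Lemma 5 now shows that, almost surely, $\|\hat p_n-f\|\to\|p-f\|$ for all computable invariant norms and all $f\in\Gamma\cup\{0\}$. Taking $f=0$ proves part a) of the theorem. For part b), note that $\limsup_n\|\hat p_n-p\|\le2\|p-f\|$ for every $f\in\Gamma$. □

*Proof of the Corollary:* By Theorem 2, $\hat p_n$ is almost surely bounded in $H^s$, and hence uniformly bounded. Since $\int(\sqrt{\hat p_n}-\sqrt p)^2\le-2\ln A(\hat p_n,p)$, Lemma 3 gives $\|\hat p_n-p\|_2^2=O_P(R_n(p)+1/n)$. The first claim follows from the interpolation inequality $\|f\|_{H^r}\le\|f\|_2^{1-r/s}\|f\|_{H^s}^{r/s}$.

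For the second claim, truncate the Fourier series of $p$ at degree $m$. Round the nonconstant coefficients to a dyadic grid with mesh of order $m^{-s-1/2}$, and call the result $q$. Then $\|p-q\|_2=O(m^{-s})$ and $\|p-q\|_\infty\to0$. For large $m$, therefore, $q\in\Gamma$ and $D(p\|q)\le\int(p-q)^2/q=O(m^{-2s})$.

A coefficient $c$ at frequency $i$ takes $O(1+\log(m/i)+\sqrt m\,i^s|c|)$ bits to describe. Summing, and using the Cauchy–Schwarz inequality with $p\in H^s$, gives $K(q)=O(m)$. With $m$ of order $n^{1/(2s+1)}$, we obtain $R_n(p)=O(n^{-2s/(2s+1)}\ln\ln n)$. □

*Remark:* Theorem 2 is not invariant under permutations of the values of $K$. The following argument is in the spirit of [2, Proposition 2]. Fix a norm as in Theorem 1a), and an approximable $p\notin\Gamma$ of finite entropy. List the values of $F(K)$ on $\Gamma$, with multiplicity, as $\ell_1\le\ell_2\le\cdots$. We reassign them in rounds, keeping the factor $1+\tau\Psi$.

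Suppose that $\ell_1,\dots,\ell_m$ have gone to $f_1,\dots,f_m$. Give $\ell_{m+1}$ to some $g\in\Gamma$ with $\|g-p\|\ge1$ and $D(p\|g)<\min_{i\le m}D(p\|f_i)$. One can take $g=(1-s)q+sW_k$, with $D(p\|q)$ and $s$ small and $\|W_k\|$ large. Choose $n$, larger than in the previous round, and $\zeta>0$ such that, with probability at least $3/4$, $g$ strictly beats $f_1,\dots,f_m$ in (1) and $e^{-L(g)}g^n/p^n\ge\zeta$.

Next choose $m'>m$ with $\sum_{i>m'}e^{-\ell_i}\le\zeta/4$. Give $\ell_{m+2},\dots,\ell_{m'}$ to unused densities at distance at least one from $p$, and give $\ell_{m'+1}$ to the first unused member of $\Gamma$. However the remaining values are assigned, Markov's inequality gives $P(\|\hat p_n-p\|\ge1)\ge1/2$. Repeating the rounds produces a permutation under which the estimator is inconsistent at $p$.
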